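# XOR Sampling with Dummy Clauses: Sharp Bounds on the Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm `XORSample` of Gomes, Sabharwal and Selman samples a solution of a Boolean formula by isolating it with random parity (XOR) constraints. When it uses $\alpha$ surplus constraints, their analysis gives bias about $2^{-\alpha}$ at a cost of about $2^{\alpha}$ iterations. We show that this trade-off can be avoided. After $O(\log(1/\varepsilon))$ two-literal clauses on fresh variables are appended to the formula, the unchanged algorithm has bias at most $\varepsilon$ and takes a constant expected number of iterations. More generally, we determine the worst-case bias under every such padding, with its leading constant: it is $\eta\,4^{-\alpha}/6$, where $\eta$ is the normalized additive energy of the padding. With $d$ fresh variables the best achievable bias is $\Theta(4^{-\alpha}2^{-d/2})$, so even $d=0$ squares the original bound. We also show that padding makes the surviving solutions nearly independent. Finally, we obtain an XOR-based sampler that needs no estimate of the solution count and whose worst-case number of solver calls does not depend on $\varepsilon$.

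## 1 Introduction

A SAT solver returns some solution of a formula, whereas probabilistic inference and constrained-random testing need a random one. Gomes, Sabharwal and Selman [1], building on the isolation argument of Valiant and Vazirani [2], gave a simple way to bridge this gap. Their algorithm `XORSample` adds $s$ random XORs to a formula with $2^{s^*}$ solutions, and starts again unless exactly one solution survives. Their main theorem says that for $s=s^*+\alpha$ with $\alpha>0$, the output probabilities of any two solutions are within a factor $1-2^{-\alpha}$ of each other. To guarantee bias $\varepsilon$ in this way takes about $1/\varepsilon$ iterations.

XOR hashing has since become the standard basis for samplers with guarantees, including UniWit and UniGen [3, 4]. The best published bound we know of for an XOR-based sampler with arbitrary tolerance is due to Delannoy and Meel [5]. Their algorithm makes $O(\varepsilon^{-1}+\log n\,\log\varepsilon^{-1})$ solver calls on a formula with $n$ variables. The older reduction of Jerrum, Valiant and Vazirani [6] depends only logarithmically on $1/\varepsilon$, but its number of calls is polynomial in $n$.

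Stronger hash functions give better uniformity. Bellare, Goldreich and Petrank [7] sample exactly using $n$-wise independence, and Indyk [8] showed that $O(\log(1/\varepsilon))$-wise independence gives min-wise hashing with error $\varepsilon$. The usual constructions impose nonlinear finite-field arithmetic on all variables of the formula, which has been an obstacle to their use [3]. XORs are only 3-wise independent, and their min-wise error is unbounded [9].

We keep the XORs and change the set to which they are applied. The bias of `XORSample` comes from affine dependencies among solutions. For example, if four solutions sum to zero and three of them survive, so does the fourth. Now append a clause $(y\vee z)$ on two fresh variables. Every solution acquires three extensions, so the sampling problem is the same. However, a dependency must now hold in the new coordinates too, and this reduces the density of dependencies by a factor $7/9$. Further clauses multiply the gain.

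The main step in the analysis is a comparison between XORs and fully independent elimination, whose error is the expected number of surviving minimal dependencies. It gives matching upper and lower bounds for `XORSample` (Theorems 1 and 2). It also gives a two-sided guarantee for every $s$ (Theorem 3) and near-independence of all the survivors (Theorem 4). Theorem 5 reduces the number of calls in [5] to $\log_2 n+O(\log\varepsilon^{-1})$ in the worst case, or to $\log_2 n+O(1)$ if a constant failure probability is allowed.

Some of the ingredients have precedents. Ermon et al. [10] also add variables, hash and project, in their case to encode weights. Pătraşcu and Thorup [11] proved that simple tabulation, which is linear hashing after a nonlinear encoding, is more nearly min-wise than its 3-wise independence suggests. Klartag [12] recently proved a Poisson approximation for random lattices, in which linear dependencies are also the obstacle. Additive energy and Sidon sets are standard notions [13].

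## 2 Preliminaries

Let $F$ be a satisfiable formula with solution set $S\subseteq\mathbb F_2^n$, where $|S|=2^{s^*}$. Logarithms are base 2. A *solver call* returns an arbitrary solution of its input or reports that there is none. A *random XOR* is a constraint $a\cdot w+b=1$ with $a$ and $b$ uniform. This is the case $q=1/2$ analyzed in [1]. An assignment survives $s$ independent random XORs with probability $2^{-s}$, and these events are pairwise independent. The *bias* of a distribution $p$ on $S$ is $\max_\sigma p(\sigma)/\min_\sigma p(\sigma)-1$.

A *pad* is a satisfiable formula $P$ on $d\ge0$ fresh variables. We write $G\subseteq\mathbb F_2^d$ for its solution set and $M=|G|$. Auxiliary variables used only to translate constraints into CNF do not enter the random XORs and are not counted. With $g_0,g_1,\dots$ independent and uniform in $G$, the *energy* of the pad is
$$\eta=\Pr[g_1+g_2+g_3\in G]=M\cdot\Pr[g_1+g_2+g_3+g_4=0].$$
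We use three pads.

- The *empty pad* has $d=0$ and $M=\eta=1$.
- The *clause pad* $(y_1\vee z_1)\wedge\dots\wedge(y_\ell\vee z_\ell)$ has $\eta=(7/9)^\ell$. Indeed, for one clause only the 6 triples of distinct solutions, out of 27, have their sum outside $G$, and energy is multiplicative over disjoint sets of variables.
- The *cubic pad* is the classical Sidon set $G=\{(y,y^3):y\in\mathbb F_{2^\ell}\}$, with $d=2\ell$. For $a\ne0$, the polynomial $y^3+(y+a)^3$ is quadratic in $y$. Hence four elements of $G$ sum to zero only if they form two equal pairs, and $\eta\le3/M=3\cdot2^{-d/2}$.

**Lemma 1.** *Every pad satisfies $\eta\ge1/M$ and $\eta\ge2^{-d/2}$. For even $j\ge4$, $\Pr[g_1+\dots+g_j=0]\le\eta/M$.*

*Proof.* The event $g_1=g_2$ shows that $\eta\ge1/M$. By Fourier inversion,
$$\Pr[g_1+\dots+g_j=0]=2^{-d}\sum_{a\in\mathbb F_2^d}\big(\mathbb E(-1)^{a\cdot g_1}\big)^j.$$
This is nonincreasing over even $j$ and equals $\eta/M$ at $j=4$. The term $a=0$ gives $\eta/M\ge2^{-d}$, and therefore $\eta^2\ge2^{-d}$. $\square$

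For a formula, a pad and a number $s$ of XORs, we put
$$\Omega=S\times G,\qquad N=|\Omega|,\qquad Q=2^s,\qquad \mu=N/Q=2^{-\alpha}.$$
Thus $\mu$ is the expected number of surviving solutions of $F\wedge P$, and $\alpha$ is the surplus of XORs. For the empty pad, $\alpha=s-s^*$, as in Theorem 1 of [1]. We assume $s\ge1$ unless stated otherwise.

## 3 Sampling using XOR constraints and a pad

This section treats the two algorithms of [1] in turn, and then removes the need to know $s^*$.

### 3.1 Sampling using SAT solvers: padded `XORSample`

Algorithm 1 runs `XORSample` on $F\wedge P$ and discards the pad variables. Each iteration makes at most two solver calls.

```
Params: a pad P, a positive integer s
Input:  a satisfiable formula F
repeat
    H ← F ∧ P ∧ (s fresh random XORs on all n+d variables)
    if the solver finds a solution (σ,g) of H, and
       H with (σ,g) blocked is unsatisfiable
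    then return σ
```
**Algorithm 1:** padded `XORSample`

Let $p_{one,s}(\sigma)$ be the probability that a single iteration outputs $\sigma$. The output distribution of the algorithm is proportional to $p_{one,s}$.

Fix $\sigma\in S$ and put $u=(\sigma,g_0)$, with $g_0$ uniform in $G$. Conditioned on the survival of $u$, the linear parts of the XORs are independent uniform linear forms. Another point $w$ then survives exactly when all these forms vanish on $w+u$. Let $W_\sigma$ be the number of other survivors in this experiment. Summing over the $M$ extensions of $\sigma$ gives
$$|S|\,p_{one,s}(\sigma)=\mu\Pr[W_\sigma=0].\tag{1}$$

We compare $W_\sigma$ with a binomial variable. Let $(v_l)_{l\in I}$ be a finite family in a finite vector space over $\mathbb F_2$, with zeros and repetitions allowed. A *circuit* is a minimal nonempty subset of $I$ whose vectors sum to zero. A circuit of size $j$ has rank $j-1$. Let $c_j$ be the number of circuits of size $j$, and call those of size three *triangles*.

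**Lemma 2 (comparison).** *Let $W$ be the number of $l\in I$ for which $s$ independent uniform linear forms all vanish on $v_l$. For $t\in[0,1]$, put $D(t)=\mathbb E(1-t)^W-(1-t/Q)^{|I|}$, where $0^0=1$.*

*(a) We have $|D(t)|\le\sum_j c_j\,t^jQ^{1-j}$.*

*(b) Suppose that the vectors are distinct and nonzero, and that $|I|\le\mu Q$. Put $\Delta=c_3(Q-1)Q^{-3}$ and $\Gamma=\sum_{j\ge4}c_jQ^{1-j}$. Then*
$$-\Delta-\Gamma\le D(1)\le-(1-2\mu)\Delta+\Gamma.$$

*Proof.* We reveal the forms one at a time. Let $I_i$ be the set of indices on which the first $i$ forms vanish, and put
$$a_i=t2^i/Q,\qquad f_i=\mathbb E(1-a_i)^{|I_i|}.$$
Then $D(t)=f_s-f_0$. If $\varphi$ is form number $i+1$, then
$$(1-a_{i+1})^{|I_{i+1}|}=\prod_{l\in I_i}\big(1-a_i-a_i(-1)^{\varphi(v_l)}\big).$$
Expand the product and average over $\varphi$, as in the proof of the MacWilliams identity. The result is
$$\sum_U(-a_i)^{|U|}(1-a_i)^{|I_i|-|U|},$$
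summed over the subsets $U\subseteq I_i$ with zero sum. The empty set contributes $f_i$ in expectation. Let $R_i$ be obtained from $I_i$ by keeping each index independently with probability $a_i$. Telescoping gives
$$D(t)=\sum_{i=0}^{s-1}\mathbb E\Big[(-1)^{|R_i|}\,\mathbf 1\{R_i\text{ is nonempty and has zero sum}\}\Big].\tag{2}$$

A circuit $C$ of size $j$ lies in $R_i$ with probability $2^{-i(j-1)}a_i^j=2^i(t/Q)^j$. Hence
$$\sum_{i=0}^{s-1}\Pr[C\subseteq R_i]=(Q-1)(t/Q)^j.\tag{3}$$
Every nonempty set with zero sum contains a circuit, so (a) follows by a union bound.

For (b), take $t=1$ and let $A=\sum_i\Pr[R_i\text{ is a triangle}]$. The span of a triangle $C$ contains no other vector of the family. So $\Pr[l\in R_i\mid C\subseteq R_i]=1/Q$ for each $l\notin C$, and (3) gives $A\ge(1-\mu)\Delta$.

The triangles contribute $-A$ to (2). Every other contributing set properly contains a triangle or contains a larger circuit. By (3), these sets have total probability at most $(\Delta-A)+\Gamma$. Thus $-\Delta-\Gamma\le D(1)\le\Delta-2A+\Gamma$, which proves (b). $\square$

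The pad makes circuits of every size rare.

**Lemma 3.** *For the family $\{w+u:w\in\Omega\setminus\{u\}\}$, we have $c_1=c_2=0$ and $\mathbb E_{g_0}[c_j]\le\eta N^{j-1}/j!$ for $j\ge3$.*

*Proof.* The vectors are distinct and nonzero, so $c_1=c_2=0$. Each circuit of size $j$ gives $j!$ ordered tuples of points of $\Omega$ with $\sum_{i=1}^j(w_i+u)=0$. There are at most $|S|^{j-1}$ choices for their $S$-coordinates. The expected number of choices for their $G$-coordinates is $M^j\Pr[g_1+\dots+g_j+jg_0=0]$. This sum has $j$ independent terms if $j$ is even, and $j+1$ if $j$ is odd. In both cases Lemma 1 bounds the probability by $\eta/M$. $\square$

**Theorem 1.** *For every formula, every pad of energy $\eta$ and every $s$ with $\alpha\ge0$, the output of Algorithm 1 has bias at most $3\eta\,4^{-\alpha}$. If $\alpha\ge1$, the bias is at most*
$$(1+4\cdot2^{-\alpha})\,\frac{\eta\,4^{-\alpha}}{6}.$$
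*For all $\alpha\ge0$, each iteration succeeds with probability at least $\mu(e^{-\mu}-0.22\,\eta\mu^2)$, where $\mu=2^{-\alpha}$.*

*Proof.* Write $z(\sigma)=\Pr[W_\sigma=0]$ and $z_0=(1-1/Q)^{N-1}$. Since $N\le Q$, we have $z_0\ge e^{-(N-1)/(Q-1)}\ge e^{-\mu}$. Lemma 3 and $\mu\le1$ give
$$\mathbb E\Delta\le\eta\mu^2/6,\qquad \mathbb E\Gamma\le(e-8/3)\,\eta\mu^3\le0.052\,\eta\mu^3.\tag{4}$$
Averaging Lemma 2(b) over $g_0$, we get $|z(\sigma)-z_0|\le0.22\,\eta\mu^2$ for every $\sigma$. By (1), this proves the bound on the success probability. It also bounds the bias by
$$\frac{0.44\,\eta\mu^2}{e^{-1}-0.22}\le3\eta\mu^2.$$

If $\mu\le1/2$, the term $-(1-2\mu)\Delta$ is nonpositive. All the values $z(\sigma)$ then lie in one interval of length
$$\eta\mu^2/6+0.104\,\eta\mu^3\le(1+\mu)\,\eta\mu^2/6.$$
A union bound gives $z(\sigma)\ge1-\mu$. Finally, $(1+\mu)/(1-\mu)\le1+4\mu$. $\square$

The corresponding bound in [1] is $\mu/(1-\mu)$. This exceeds $3\mu^2$ for all $\mu\in(0,1)$, so Theorem 1 is stronger even without a pad. With $\ell$ dummy clauses and $0\le\alpha\le1$, the bias is at most $3(7/9)^\ell$ and the expected number of iterations is bounded by an absolute constant.

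The next theorem shows that the rate and the constant $1/6$ are best possible for every pad.

**Theorem 2.** *For every pad of energy $\eta$ and every real $a\ge2$, there are $F$ and $s$ with $a<\alpha<a+1$ for which Algorithm 1 has bias at least*
$$(1-3\cdot2^{-\alpha})\,\frac{\eta\,4^{-\alpha}}{6}.$$

*Proof.* Let $F_k=\bigwedge_{i\le k}(\neg x_i\vee\neg x_{k+1})$. Its solutions are the subspace $V=\{x_{k+1}=0\}$, of size $K=2^k$, and the point $\sigma^*=(0,\dots,0,1)$. Choose the integer $r$ with $a<r-\log M\le a+1$, and set $s=k+r$. As $k\to\infty$, $\alpha$ increases strictly to $r-\log M$. So for large $k$ we have $a<\alpha<a+1$, and $\mu$ stays bounded away from zero.

Let $T(\sigma)$ count the ordered triples of solutions of $F_k$ with sum $\sigma$. Then $T(\sigma)\ge K^2$ for $\sigma\in V$, while $T(\sigma^*)=3K+1$. The expected number of ordered triples in $\Omega$ with sum $u=(\sigma,g_0)$ is $T(\sigma)\eta M^2$. At most $3N$ of these consist of $u$ and an equal pair. The others are exactly the orderings of triangles. Hence $\mathbb E\Delta\ge\eta\mu^2/6-o(1)$ at $\sigma\in V$, and $\mathbb E\Delta=o(1)$ at $\sigma^*$.

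For $\sigma\in V$, Lemma 2(b) and (4) now give
$$z(\sigma^*)-z(\sigma)\ge(1-2\mu)\frac{\eta\mu^2}{6}-0.104\,\eta\mu^3-o(1).$$
For large $k$ this is at least $(1-3\mu)\eta\mu^2/6$. Since $z(\sigma)\le1$, the bias is at least as large. $\square$

**Remark 1.** Lemma 1 gives $\eta\ge2^{-d/2}$, and the cubic pad attains this within a constant factor (for odd $d$, fix one variable). Hence for $\alpha\ge2$ the best worst-case bias with $d$ fresh variables is $\Theta(4^{-\alpha}2^{-d/2})$. For large $n$, nothing is gained by letting the pad mention the original variables (see Appendix).

### 3.2 Sampling using model counters and selectors: padded `XORSample'`

The second algorithm of [1], `XORSample'`, draws the XORs once and outputs a uniformly chosen survivor. It fails if there is none. We again run it on $F\wedge P$ and discard the pad variables. Let $p'_s(\sigma)$ be the probability that it outputs $\sigma$.

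Theorem 2 of [1] bounds $p'_s(\sigma)$ from below when $s<s^*$. With a pad we obtain a two-sided bound for both algorithms, with no condition on $s$. Under fully independent elimination, the probabilities of exactly one survivor and of at least one survivor would be
$$\pi_1=\mu(1-1/Q)^{N-1},\qquad \pi_+=1-(1-1/Q)^N.$$

**Theorem 3.** *There is an absolute constant $C_0$ such that, for every formula, pad, $s\ge1$ and solution $\sigma$, both*
$$\big|\,|S|\,p_{one,s}(\sigma)-\pi_1\big|\quad\text{and}\quad\big|\,|S|\,p'_s(\sigma)-\pi_+\big|$$
*are at most $C_0\,\eta^{1/3}\min(1,\mu)$. In particular, $p'_s(\sigma)=(1\pm2C_0\eta^{1/3})\,\pi_+\,2^{-s^*}$.*

*Proof sketch.* Both probabilities can be read off the generating function $\mathbb E(1-t)^{W_\sigma}$. Lemma 2 and monotonicity in $t$ control this function when $\mu\le\eta^{-1/3}$. For larger $\mu$, we also use a fourth-moment bound derived from Lemma 3. The full proof is in the Appendix. $\square$

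**Remark 2.** Without a pad, no such upper bound holds, however large $\mu$ is. For the formulas $F_k$ with $s=1$, we have $|S|\,p'_s(\sigma^*)\to5/4$ (see Appendix).

The comparison extends to the whole set of survivors.

**Theorem 4.** *Let $Z\subseteq\Omega$ be the set of survivors of $s$ random XORs. Let $Z^*$ contain each point of $\Omega$ independently with probability $2^{-s}$. The total variation distance between $Z$ and $Z^*$ is at most $\eta e^{3\mu}/2$.*

*If $Z$ is listed in random order and the pad variables are discarded, the list is within distance $\eta e^{3\mu}$ of a list of $\mathrm{Binomial}(N,2^{-s})$ independent uniform solutions of $F$.*

*Proof sketch.* Condition on the survival of an affinely independent set, and apply Lemma 2 in the quotient by its span. The full proof is in the Appendix. $\square$

Thus, with $O(\mu+\log(1/\varepsilon))$ dummy clauses, all the survivors of one XOR system can be used as samples. In expectation, $\mu+1$ solver calls deliver $\mu$ samples, and their joint distribution is $\varepsilon$-close to independent and uniform.

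### 3.3 Sampling without an estimate of the solution count

Theorem 3 holds for every $s$, so the sampler can adjust $s$ as it runs and accept the first isolated solution that it meets.

```
Params: a clause pad P with M solutions, an iteration limit T
Input:  a satisfiable formula F on n variables
draw n random XORs on the variables of F
by binary search, find the largest r in {0,...,n} such that
    F ∧ (the first r XORs) is satisfiable
s ← r + ⌈log M⌉
repeat T times
    run one iteration of Algorithm 1 with s fresh XORs
    if exactly one solution (σ,g) survives then return σ
    if none survives then s ← s − 1 else s ← s + 1
return Failure
```
**Algorithm 2:** self-adjusting padded `XORSample`

**Theorem 5.** *Let $\varepsilon,\delta\in(0,1/2]$. With $O(\log(1/\varepsilon))$ dummy clauses and a suitable $T=O(\log(1/\delta))$, Algorithm 2 fails with probability at most $\delta$. Conditioned on success, its output has bias at most $\varepsilon$. Every run makes at most $\lceil\log(n+1)\rceil+2T$ solver calls.*

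*Proof sketch.* The surplus $\alpha$ starts near zero and drifts toward zero, where each iteration succeeds with constant probability. Each iteration contributes error $O(\eta^{1/3})$, whatever its value of $s$. The full proof is in the Appendix. $\square$

## 4 Numerical illustration

The table shows what the theorems guarantee for bias $10^{-6}$ when $s^*$ is known.

| Analysis | Pad | Range of $\mu$ | Expected iterations |
|---|---|---|---|
| Theorem 1 of [1] | none | below $10^{-6}$ | more than $10^6$ |
| Theorem 1 | none | $(0.0012,\,0.0024]$ | fewer than 840 |
| Theorem 1 | 60 two-literal clauses | $(1/2,\,1]$ | fewer than 3.3 |
| Theorem 1 | cubic, $d=48$ | $(1/2,\,1]$ | fewer than 3.3 |

Identity (2) can be checked against the five-solution example in the appendix of [1], where $Q=4$. One solution sees a single circuit of size four. Each of the others sees a triangle and an independent vector. The identity gives $p_{one,s}=\frac14\cdot\frac{81+3}{256}=\frac{21}{256}$ and $\frac14\cdot\frac{81-9}{256}=\frac{18}{256}$ respectively, which are the values reported there.

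These figures are consequences of the proofs, and we have not run experiments. Our bounds concern the number and form of the solver calls. A padded call has more variables and more XORs than an unpadded one, and its cost in solver time remains to be measured.

## Appendix: Remaining Proofs

*Proof of Theorem 3.* Write $W=W_\sigma$. For $0\le\lambda\le\mu$, put
$$h(\lambda)=\mathbb E(1-\lambda/\mu)^W,\qquad b(\lambda)=(1-\lambda/N)^{N-1}.$$
Both functions are nonnegative and nonincreasing. Since $\lambda/N\le1/2$, we have $b(\lambda)\le2e^{-\lambda}$. The argument for (1) gives
$$|S|\,p_{one,s}(\sigma)=\mu h(\mu),\qquad |S|\,p'_s(\sigma)=\mu\,\mathbb E\frac1{1+W}=\int_0^\mu h(\lambda)\,d\lambda.$$
Replacing $h$ by $b$ in these expressions gives $\pi_1$ and $\pi_+$. Lemmas 2(a) and 3, with $t=\lambda/\mu$, give
$$|h(\lambda)-b(\lambda)|\le\frac\eta\mu\sum_{j\ge3}\frac{\lambda^j}{j!}.\tag{5}$$

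*Case 1: $\mu\le1$.* The right side of (5) is at most $\eta$, so both errors are at most $\eta\mu$.

*Case 2: $1<\mu\le\eta^{-1/3}$.* Put $\theta=\sqrt{\eta/\mu}$ and $L=\ln(1/\theta)$. For $\lambda\le L$, (5) is at most $\theta^2e^L=\theta$. For $L<\lambda\le\mu$, monotonicity gives $b(\lambda)\le2\theta$ and $h(\lambda)\le b(L)+\theta\le3\theta$. So $|h-b|\le3\theta$ everywhere, and both errors are at most $3\sqrt{\eta\mu}\le3\eta^{1/3}$.

*Case 3: $\mu>\eta^{-1/3}$.* For each fixed $g_0$, the mean of $W$ is $m=(N-1)/Q\ge\mu/2$. Write $W-m=\sum_vY_v$, where $Y_v$ is the centered survival indicator of a vector $v$ in the family of Lemma 3. Then $|Y_v|\le1$, $\mathbb E|Y_v|\le2/Q$ and $\mathbb EY_v^2\le1/Q$.

Expand $(W-m)^4$. A term has mean zero if some vector occurs in it exactly once and lies outside the span of the other vectors in it. The remaining terms are of three kinds.

- All four vectors are equal, or they form two equal pairs. These terms contribute at most $\mu+3\mu^2$.
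- The vectors form a triangle with one member repeated. There are $36c_3$ such terms. Each has mean at most $4/Q^2$, by pairwise independence.
- The vectors form a circuit of size four. There are $24c_4$ such terms. Each has mean at most $8/Q^3$, since any three of its vectors are independent.

Averaging over $g_0$ and using Lemma 3,
$$\mathbb E(W-m)^4\le\mu+3\mu^2+24\eta\mu^2+8\eta\mu^3\le28\mu^2+8\eta\mu^3.$$
Let $\rho=\Pr[W\le\mu/3]$. Since $m-\mu/3\ge\mu/6$, Markov's inequality gives
$$\mu\rho\le6^4(28/\mu+8\eta)=O(\eta^{1/3}).$$
Also $h(\lambda)\le e^{-\lambda/3}+\rho$. Hence $\mu h(\mu)$ and $\mu b(\mu)$ are both at most $O(1/\mu)+\mu\rho=O(\eta^{1/3})$. This bounds the first error.

For the second error, put $L=\ln(1/\eta)$. Use (5) for $\lambda\le L$, and the upper bounds on $h$ and $b$ for $\lambda>L$. This gives
$$\int_0^\mu|h-b|\le\frac{\eta e^L}{\mu}+\int_L^\infty\big(e^{-\lambda/3}+2e^{-\lambda}\big)\,d\lambda+\mu\rho=O(\eta^{1/3}).$$

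The last assertion of the theorem follows from $\pi_+\ge1-e^{-\mu}\ge\min(1,\mu)/2$. $\square$

*Proof of Theorem 4.* Identify $w\in\Omega$ with $(w,1)$. A random XOR then says that a uniform linear form vanishes. Let $\mathcal B$ be the collection of nonempty subsets of $\Omega$ with zero sum in this representation. Their sizes are even and at least four. Counting the $S$- and $G$-coordinates separately and using Lemma 1, we see that at most $\eta N^{j-1}/j!$ of them have size $j$.

We claim that for every $U\subseteq\Omega$,
$$\Pr[Z^*=U]-\Pr[Z=U]\le\sum_{B\in\mathcal B}Q^{1-|U\cup B|}.\tag{6}$$
If $U$ contains a member of $\mathcal B$, this follows from $\Pr[Z^*=U]\le Q^{-|U|}$.

Otherwise $U$ is linearly independent, and $\Pr[U\subseteq Z]=Q^{-|U|}$. Conditioned on this event, the forms are independent and uniform on the quotient by the span of $U$. Apply Lemma 2(a), with $t=1$, to the images of $\Omega\setminus U$ in the quotient. It bounds the left side of (6) by $Q^{-|U|}\sum_CQ^{1-|C|}$, summed over the circuits of that family. Each such circuit is $B\setminus U$ for some $B\in\mathcal B$, and different circuits need different sets $B$. This proves (6).

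The total variation distance is the sum over $U$ of the positive part of the left side of (6). For $|B|=j$,
$$\sum_UQ^{-|U\cup B|}=(2/Q)^j(1+1/Q)^{N-j}\le(2/Q)^je^\mu.$$
The distance is therefore at most
$$\eta e^\mu\sum_{j\ge4}\frac2j\cdot\frac{(2\mu)^{j-1}}{(j-1)!}\le\frac{\eta e^{3\mu}}2.$$

Given $|Z^*|=m$, a random ordering of $Z^*$ is a sample without replacement from $\Omega$. It is within distance $\binom m2/N$ of $m$ independent uniform points. The mean of this bound is at most $\mu^2/(2N)$, which is at most $\eta e^{3\mu}/2$ because $1/N\le1/M\le\eta$. Finally, a uniform point of $\Omega$ projects to a uniform point of $S$. $\square$

*Proof of Theorem 5.* The bound on the number of calls is immediate. We take enough clauses that $M\ge9$ and that $\eta$ is below a small absolute constant. If $s=0$, all $N\ge9$ points survive, so there is no output and $s$ increases. In particular, $s$ never becomes negative.

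*The starting point.* Let $k\ge1$. If $r\ge s^*+k$, some solution of $F$ survives $\lceil s^*+k\rceil$ XORs. This has probability at most $2^{-k}$. If $r\le s^*-k$, no solution survives $\lfloor s^*-k\rfloor+1$ XORs. By pairwise independence and Chebyshev's inequality, this has probability at most $2^{1-k}$. The initial surplus satisfies $|\alpha_0|\le|r-s^*|+1$. Hence $\mathbb E\beta^{|\alpha_0|}=O(1)$ for any fixed $\beta\in(1,2)$.

*The drift.* If $\alpha\ge3$, then $s$ increases with probability at most $\mu\le1/8$. If $\alpha\le-3$, then $s$ decreases with probability at most $1/\mu\le1/8$, again by Chebyshev's inequality. If $|\alpha|<3$, then $s\ge1$ and $\pi_1\ge\mu4^{-\mu}$. In this last case, Theorem 3 and the smallness of $\eta$ show that the iteration succeeds with probability at least an absolute constant $c>0$.

Fix $\beta\in(1,2)$ with $(1-c)\beta<1$, and put
$$\gamma=\max\Big\{(1-c)\beta,\ \frac\beta8+\frac7{8\beta}\Big\}<1.$$
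Define a potential that equals $\beta^{|\alpha|}$ until a sample is output, and zero afterwards. In conditional expectation, each iteration multiplies it by at most $\gamma$. So the first $i$ iterations all fail with probability $O(\gamma^i)$. It follows that $T=O(\log(1/\delta))$ suffices, and that the expected number of iterations is $O(1)$.

*The bias.* Every iteration uses fresh XORs. The probability of outputting $\sigma$ is therefore
$$\sum_{i\le T}\sum_{s\ge1}\Pr[\text{iteration }i\text{ is run with parameter }s]\;p_{one,s}(\sigma).$$
The weights do not depend on $\sigma$, and their sum is $O(1)$. By Theorem 3, the output probabilities of any two solutions differ by $O(\eta^{1/3})/|S|$. Their average is at least $1/(2|S|)$, so the conditional bias is $O(\eta^{1/3})$. Since $\eta=(7/9)^\ell$, a choice of $\ell=O(\log(1/\varepsilon))$ makes this at most $\varepsilon$. $\square$

*Explanation of Remark 1.* Suppose the added constraints may mention the original variables but are fixed before $F$ is given. Suppose also that they leave each assignment $\sigma$ a nonempty set $G_\sigma\subseteq\mathbb F_2^d$ of extensions. Fix $a\ge2$, and choose $k$ so large that the proof of Theorem 2 works for each of the finitely many nonempty $G\subseteq\mathbb F_2^d$.

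For any $j$ and any number of colors, every coloring of $\mathbb F_2^n$ with $n$ large enough has a monochromatic affine subspace of dimension $j$ [14]. So for large $n$, the set $G_\sigma$ is constant on an affine subspace of dimension $k+1$. Embed the solutions of $F_k$ affinely in this subspace. Random XORs restrict to random XORs on it, so Theorem 2 and Lemma 1 give bias at least $4^{-\alpha}2^{-d/2}/24$. $\square$

*Explanation of Remark 2.* Take $F_k$, the empty pad and $s=1$, so that $\mu=(K+1)/2$. Condition on the survival of $\sigma^*$. With probability $1-1/K$ the linear form is nonzero on $V$, and then $W_{\sigma^*}=K/2$. The values $0$ and $K$ each have probability $1/(2K)$. Thus
$$|S|\,p'_1(\sigma^*)=\frac{K+1}{2}\left(\frac{1-1/K}{1+K/2}+\frac1{2K}+\frac1{2K(K+1)}\right)\longrightarrow\frac54.\qquad\square$$
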